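\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\ft}{^{\mathrm{ft}}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Partial heteroscedastic deconvolution with unknown error law and unknown error scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study nonparametric regression on two covariates, one recorded exactly and the other with an error whose scale varies across the sample. We ask whether this variation can replace knowledge of the error distribution, when there are no replicates and no validation data. Under mild conditions, three distinct unknown scales identify the model if and only if the errors are not normal, whereas two scales do not suffice. The ratios of the scales can be estimated at the parametric rate. For ordinary smooth errors we find the exact minimax rate for the regression function, and the threshold up to which it equals the rate for known errors. The estimator also applies when each observation has its own known scale and only the shape of the error law is unknown.
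\end{abstract}

\section{Introduction}\label{intro}

A regression estimator that ignores measurement error in a covariate is in general inconsistent. If the error density is known, the bias can be removed by deconvolution. This was done by \citet{FT93} for identically distributed errors, by \citet{DM07} for errors whose law changes with the observation, and by \citet{SBS20} for designs in which only some covariates are contaminated. \citet{T26} combined the last two settings. He assumed every error density to be known and left the case of unknown densities open. The usual remedies in that case need additional data, namely a sample of errors \citep{J09} or replicated measurements \citep{LV98,DM08}.

The errors in Thiam's simulations have a common shape and a varying scale. This leads to the model
\begin{equation}\label{model}
Y_j=r(X_j,T_j)+\varepsilon_j,\qquad W_j=T_j+\sigma_jZ_j,\qquad \Eb(\varepsilon_j\mid X_j,T_j)=0 .
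\end{equation}
Here $(X_j,T_j,Y_j,Z_j)$, $1\le j\le n$, are independent copies of a vector $(X,T,Y,Z)\in\R^4$, the variable $Z$ is independent of $(X,T,Y)$, $\Eb|Y|<\infty$, and the $\sigma_j$ are positive numbers. We observe $(X_j,W_j,Y_j)$. Let $\chi$ and $\phi$ be the characteristic functions of $T$ and $Z$, and let $g\ft(v)=\int e^{ivt}g(t)dt$.

Our question is whether, in \eqref{model}, one needs to know either the law of $Z$ or the scales. Suppose that subjects from one population are measured once each, by one of several laboratories, and that we only know which laboratory measured whom. We show that three laboratories of different precision determine $r$ and all the error laws, unless $Z$ is normal. We then construct estimators $\wh\sigma_j$ and $\wh\phi$ and insert them into Thiam's estimator. Given a kernel $L$, a bandwidth $b$ and a set $I$ of indices not used for $\wh\sigma_j$ and $\wh\phi$, put
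\[
\wh\psi_j(v)=\frac{\overline{\wh\phi(\wh\sigma_jv)}}{\sum_{l\in I}|\wh\phi(\wh\sigma_lv)|^2},\qquad
\wh L_j(t)=\frac1{2\pi}\int e^{-ivt}L\ft(v)\wh\psi_j(v/b)\,dv,
\]
\begin{equation}\label{estim}
\wh m_n(x,t)=\frac1{b^2}\sum_{j\in I}Y_jL\Big(\frac{x-X_j}b\Big)\wh L_j\Big(\frac{t-W_j}b\Big),\qquad
\wh r_n=\frac{\wh m_n}{\max(\wh f_n,C_0^{-1})},
\end{equation}
where $\wh f_n$ is $\wh m_n$ with every $Y_j$ replaced by $1$, and $C_0$ is a constant. We prove that $\wh r_n$ attains the minimax rate without any logarithmic loss.

The closest earlier work is that of \citet{MSW10}. They showed that a density can be recovered from two samples whose unknown error laws are related by a specified rescaling or averaging, and they obtained nearly optimal rates. The idea that heteroscedasticity can identify a deconvolution problem is therefore theirs. With known scales, $W=T+\sigma Z$ is also a random coefficient model of the kind studied by \citet{BH92}. What is new here is the treatment of unknown scales, the exact rate for regression, and an estimator that needs no ties among known scales.

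\citet{BM05} considered a known shape with one unknown scale. Other routes to identification without side information rest on symmetric errors and an asymmetric signal \citep{DH16}, on an independent regression error \citep{SH13}, or on a light-tailed signal with dependent components \citep{GLL22}. None of these is assumed below. For linear models, normality appears as an obstacle to identification in \citet{R50}, and heteroscedasticity as a source of it in \citet{L12}. Our Lemma~\ref{linnik} is a variant of Linnik's theorem on identically distributed linear forms and uses his Laplace transform method; see \citet[Chapter~2]{KLR73}.

Section~\ref{results} gives the assumptions, the preliminary estimators and the theorems. Section~\ref{examples} treats two examples, and Section~\ref{proofs} contains the proofs.

\section{Assumptions and main results}\label{results}

Suppose first that the sample consists of $G$ known groups, and that $\sigma_j=\tau_g$ in group $g$. A \emph{model} consists of the law of $(X,T,Y)$, the law of $Z$ and the positive numbers $\tau_1,\dots,\tau_G$. We call it \emph{identified} if every model that produces the same law of $(X,W,Y)$ in each group has the same law of $(X,T)$, the same $r$ almost surely, and the same law of $\tau_gZ$ for every $g$. The following conditions are imposed on the true model only.
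\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} $\Eb Z=0$ and $0<\Eb Z^2<\infty$.
\item\label{A2} Neither $\chi$ nor $\phi$ vanishes identically on an interval.
\end{enumerate}
Assumption~\ref{A2} allows zeros. It holds, for instance, for all laws with bounded support.

\begin{theorem}\label{ident}
Let the scales $\tau_1,\dots,\tau_G$ be distinct.
\begin{enumerate}
\item If $G\ge3$, a model satisfying \ref{A1}--\ref{A2} is identified if and only if $Z$ is not normal.
\item If $G=2$, then for every law of $Z$ allowed by \ref{A1}--\ref{A2} there is a model with this law and these scales which satisfies \ref{A2} and in which $r$ is not identified.
\end{enumerate}
\end{theorem}

The proof also yields an estimator of the scales. Rescale $Z$ so that $\tau_1=1$, and let $\Phi_g(v)=\chi(v)\phi(\tau_gv)$ be the characteristic function of $W$ in group $g$. For $s=(s_2,s_3)$ define
\begin{equation}\label{Psi}
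\Psi(s;v)=\Phi_2(s_3v)\Phi_1(s_2v)\Phi_3(v)-\Phi_3(s_2v)\Phi_1(s_3v)\Phi_2(v).
\end{equation}
This function vanishes for all $v$ at $s=\tau:=(\tau_2,\tau_3)$, whatever $\chi$ and $\phi$ are. Fix $\rho,\Lambda>1$, and call two positive numbers \emph{separated} if one is at least $\rho$ times the other. Let $\mathcal S$ be the set of $s\in[\Lambda^{-1},\Lambda]^2$ such that $1,s_2,s_3$ are pairwise separated. Define $\wh\Psi$ by \eqref{Psi} with the empirical characteristic functions $\wh\Phi_g$, and choose measurably
\begin{equation}\label{tauhat}
\wh\tau\in\operatorname*{argmin}_{s\in\mathcal S}\int|\wh\Psi(s;v)|^2e^{-|v|}dv .
\end{equation}

\begin{theorem}\label{scales}
Let $\mathcal K$ be a weakly compact set of pairs of laws of $T$ and $Z$, with $\sup_{\mathcal K}\Eb Z^2<\infty$. Assume that each pair satisfies \ref{A1}--\ref{A2} and has nonnormal $Z$. Then there is a constant $C$ such that, for all group sizes $n_1,n_2,n_3$,
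\[
\sup_{\mathcal K}\ \sup_{\tau\in\mathcal S}\ \Eb|\wh\tau-\tau|^2\le C/\min(n_1,n_2,n_3).
\]
\end{theorem}

We turn to the estimation of $r$. All scales now lie in $[\Lambda^{-1},\Lambda]$, and for some $c_0>0$ one of two designs is used.
\begin{enumerate}[label=(\textbf{D\arabic*})]
\item\label{D1} There is a fixed number $G\ge3$ of groups, each of size at least $c_0n$. Their scales $\tau_1=1,\tau_2,\dots,\tau_G$ are unknown and pairwise separated.
\item\label{D2} The $\sigma_j$ are known and may all be different. There are index sets $J^-,J^+$ of size at least $c_0n$ with $\min_{J^+}\sigma_j\ge\rho\max_{J^-}\sigma_j$.
\end{enumerate}
Let $Q\subset\R^2$ be a compact rectangle with nonempty interior, $Q'$ a bounded open neighbourhood of $Q$, and $\|\cdot\|_Q$ the norm of $L_2(Q)$. Write $\jb v=1+|v|$, and $H^\beta$ for the $L_2$ Sobolev space of order $\beta$ on $\R^2$. Fix
\[
\beta>0,\qquad\gamma>0,\qquad 0\le\alpha\le\beta,\qquad a\ge1,\qquad a>\alpha+\tfrac12,\qquad C_0\ge1 .
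\]
Let $\mathcal F$ be the class of models satisfying the following conditions.
\begin{enumerate}[label=(\textbf{B\arabic*})]
\item\label{B1} $\Eb Z=0$, and $C_0^{-1}\le\jb v^\gamma|\phi(v)|\le C_0$ for all $v$.
\item\label{B2} $|\chi(v)|\ge C_0^{-1}\jb v^{-a}$ for all $v$.
\item\label{B3} $(X,T)$ has a density $f$. Each of $f$ and $m=rf$ has $H^\alpha$ norm at most $C_0$, and agrees on $Q'$ with a function of $H^\beta$ norm at most $C_0$.
\item\label{B4} $\Eb Z^2$, $\Eb T^2$ and $\Eb Y^2$ are at most $C_0$. On $Q$ we have $f\ge C_0^{-1}$ and $|r|\le C_0$.
\end{enumerate}
Condition~\ref{B1} says that the errors are ordinary smooth; they need not be symmetric. Lower bounds like \ref{B2} are familiar from \citet{LV98}. In \ref{B3}, the choice $\alpha=\beta$ gives the usual Sobolev class, while $\alpha=0$ allows jumps outside $Q'$. Independence of $X$ and $T$ is not required. Under \ref{D2} we also consider an averaged form of \ref{B2}, which allows $\chi$ to have zeros:
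\begin{equation}\label{averaged}
\frac1{|J^+|}\sum_{j\in J^+}|\chi(u/\sigma_j)|\ge C_0^{-1}\jb u^{-a}\qquad\text{for }|u|\le\sqrt n .
\end{equation}

Take an even kernel $L$ such that $L\ft$ is infinitely differentiable, is supported on $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. For a constant $\kappa\in(0,1]$ set
\begin{equation}\label{band}
q=\beta+\gamma+\max(1,a-\alpha),\qquad K=\kappa n^{1/(2q)},\qquad b=1/K .
\end{equation}
The remaining ingredients of \eqref{estim} are built as follows, for $n$ large.

\medskip\noindent\emph{Scales.} Under \ref{D2}, put $\wh\sigma_j=\sigma_j$. Under \ref{D1}, use half of each group to estimate the scales, and then discard these observations. We get $\wh\tau_2,\wh\tau_3$ from \eqref{tauhat}, and $\wh\tau_g$, $g>3$, from the same formula applied to groups $1,2,g$. Put $\wh\tau_1=1$, and $\wh\sigma_j=\wh\tau_g$ in group $g$. Let $J^-,J^+$ be the remaining halves of groups $1$ and $2$, ordered so that $J^+$ has the larger estimated scale.

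\medskip\noindent\emph{Batches.} Let $k_*$ be the least integer with $\Lambda K\rho^{-k_*}\le n^{-1/4}$, so that $k_*=O(\log n)$. Put
\[
u_k=\Lambda K\rho^{k-k_*},\qquad \ell_k=k_*-k+1,\qquad 0\le k\le k_* .
\]
Sort each of $J^\pm$ by $\wh\sigma_j$ and deal its elements cyclically into $M=\lceil\log n\rceil^3$ piles. For $1\le k\le k_*$, let $J_k^\pm$ be the union of $\lfloor M/(4\ell_k^2)\rfloor$ piles of $J^\pm$, no pile being used twice. Let $I$ consist of all unused indices. Fewer than half of the piles are used, so for some $c>0$
\begin{equation}\label{sizes}
|J_k^\pm|\ge cn/\ell_k^2,\qquad |I|\ge cn .
\end{equation}

\noindent\emph{Error law.} Put $\wh\phi=1$ on $[-u_0,u_0]$. Suppose that $\wh\phi$ is defined on $[-u_{k-1},u_{k-1}]$, and let $u_{k-1}<|u|\le u_k$. For $j\in J_k^+$ put $v_j=u/\wh\sigma_j$, and define, with $0/0=0$,
\begin{equation}\label{ladder}
\wh x_j=\frac1{|J_k^-|}\sum_{l\in J_k^-}\frac{e^{iv_jW_l}}{\wh\phi(\wh\sigma_lv_j)},\qquad
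\phi^*(u)=\frac{\sum_{j\in J_k^+}\overline{\wh x_j}\,e^{iv_jW_j}}{\sum_{j\in J_k^+}|\wh x_j|^2}.
\end{equation}
This makes sense because $|\wh\sigma_lv_j|\le|u|/\rho\le u_{k-1}$. Set $\wh\phi(u)=\phi^*(u)$ if $(2C_0)^{-1}\le\jb u^\gamma|\phi^*(u)|\le2C_0$, and $\wh\phi(u)=\jb u^{-\gamma}$ otherwise. Since $\wh\phi(-u)=\overline{\wh\phi(u)}$, the functions in \eqref{estim} are real.

In \eqref{ladder}, $\wh x_j$ estimates $\chi(v_j)$ by removing the error from the precise observations. Then $\phi^*$ removes the signal from the noisy observations, using the weights of \citet{DM07} with the roles of $T$ and $Z$ exchanged. Each round enlarges the range of available frequencies by the factor $\rho$.

\begin{theorem}\label{upper}
Assume \ref{D1} or \ref{D2}, and let $\kappa$ be small enough. Then
\[
\lim_{d\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathcal F}\ \Pb\big(\|\wh r_n-r\|_Q^2>d\,n^{-\beta/q}\big)=0,
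\]
where the supremum also runs over the admissible scales. Under \ref{D2}, condition \ref{B2} may be replaced by \eqref{averaged}.
\end{theorem}

\begin{theorem}\label{lower}
Let $C_0$ be large enough, and let the scales $\sigma_j\in[\Lambda^{-1},\Lambda]$ be known. For some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\wt r_n}\ \sup_{\mathcal F}\ \Pb\big(\|\wt r_n-r\|_Q^2\ge c\,n^{-\beta/q'}\big)>0
\]
in each of the following cases, even if $X$ and $T$ are required to be independent.
\begin{enumerate}
\item $q'=\beta+\gamma+1$, for arbitrary scales. This holds on a subclass in which the law of $Z$ is fixed.
\item $q'=\beta+\gamma+a-\alpha$, if the scales take a bounded number of pairwise separated values.
\end{enumerate}
\end{theorem}

Under \ref{D1}, the minimax rate for the integrated squared error is therefore
\[
n^{-\beta/(\beta+\gamma+1)}\quad\text{if }a\le\alpha+1,\qquad\qquad
n^{-\beta/(\beta+\gamma+a-\alpha)}\quad\text{if }a>\alpha+1 .
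\]
The same holds for two or more large groups with known separated scales. The first rate is the one for known errors, as Theorem~\ref{lower} and the proof of Theorem~\ref{upper} with $\wh\phi=\phi$ show. Thus, with three groups, ignorance of the scales never changes the rate, and ignorance of the error law changes it exactly when $a>\alpha+1$. In that case $rf$ can contain frequencies at which the law of $T$ carries too little signal to calibrate the error.

\section{Examples}\label{examples}

\emph{Precision that depends on the exact covariate.} \citet{T26} assumes for simplicity that $X$ and $T$ are independent. This assumption has identifying power, because the values of $X$ can then play the part of the groups.

\begin{corollary}\label{cor}
Consider all models with $W=T+\sigma(X)Z$, where $\sigma$ is a positive measurable function, $X$ is independent of $T$, and $Z$ is independent of $(X,T,Y)$. Suppose that the true model satisfies \ref{A1}--\ref{A2}, that $Z$ is not normal, and that the law of $\sigma(X)$ is not concentrated on two points. Then the law of $(X,W,Y)$ determines $r$, the law of $T$ and the conditional law of the error given $X$.
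\end{corollary}

\noindent\emph{The simulation design of \citet{T26}.} There $X$ and $T$ are uniform on $[-2,2]$, $r$ is infinitely differentiable, and $\sigma_j^2=1+j/n$ once a constant is absorbed into $Z$. The first and last thirds of the sample serve as $J^-$ and $J^+$ in \ref{D2}. Condition \ref{B2} fails, since $\chi(v)=\sin(2v)/(2v)$, but \eqref{averaged} holds with $a=1$ for large $n$. This is clear for $|u|\le\frac12$. For $\frac12\le|u|\le\sqrt n$, the average of $|\sin(2u/\sigma_j)|$ over $J^+$ is within $O(n^{-1/2})$ of
\[
3\int_{2/3}^1\big|\sin\big(2u/\sqrt{1+y}\big)\big|\,dy,
\]
which is continuous and positive in $u$ and tends to $2/\pi$ as $|u|\to\infty$. For Laplace errors and $Q\subset(-2,2)^2$, Theorem~\ref{upper} thus applies with $\gamma=2$, $\alpha=0$ and any $\beta$. The rate for known errors is attained without knowing the error variance or that the errors are Laplace.

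\subsection*{Conclusion}
When the errors share a nonnormal shape, three levels of precision can take the place of a calibration study, and for $a\le\alpha+1$ nothing is lost in rate. Our results are theoretical, and the tuning of $\wh r_n$ uses the constants of the class, including $\gamma$. We have not treated data-driven tuning or the rate for $r$ under supersmooth errors. For scales that are all different and $a>\alpha+1$, we do not claim that the rate in Theorem~\ref{upper} is optimal.

\section{Proofs}\label{proofs}

The letters $c,C$ denote positive constants that may change from line to line. By \ref{A2}, a finite product of functions $\chi(t\,\cdot)$ and $\phi(t\,\cdot)$, $t>0$, is nonzero on a dense open set. Such a product can therefore be cancelled from an identity between continuous functions.

\begin{lemma}\label{linnik}
Assume \ref{A1}, and let $v_0\in(0,\infty]$ be the first positive zero of $\phi$. Let $N\ge1$ and $0<t_1<\dots<t_N$, and let $c_1,\dots,c_N$ be nonzero real numbers such that
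\begin{equation}\label{funeq}
\sum_{k=1}^Nc_k\log|\phi(t_kv)|=0\qquad\text{for }0<v<v_0/t_N .
\end{equation}
If $P(z)=\sum_kc_kt_k^z$ has at most one zero in $(0,\infty)$, then $Z$ is normal.
\end{lemma}

\subsection*{Proof of Lemma~\ref{linnik}}
If $v_0$ were finite, exactly one term of \eqref{funeq} would be unbounded as $v\uparrow v_0/t_N$. Hence $v_0=\infty$. The function $H(y)=-\log|\phi(e^y)|$ is continuous and nonnegative and, with $\lambda_k=\log t_k$,
\begin{equation}\label{diffeq}
\sum_kc_kH(y+\lambda_k)=0,\qquad y\in\R .
\end{equation}
As $y\to-\infty$ we have $e^{-2y}H(y)\to\mu:=\Eb Z^2/2>0$. It follows that $P(2)=0$. So $N\ge2$, and $P$ has no zero in $(2,\infty)$. Solving \eqref{diffeq} for its last term gives
\[
\sup_{y'\le y+\lambda_N-\lambda_{N-1}}H(y')\le C\sup_{y'\le y}H(y'),
\]
so $H$ grows at most exponentially.

For a continuous solution $V$ of \eqref{diffeq}, define
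\[
V_+(z)=\int_0^\infty V(y)e^{-zy}dy,\qquad V_-(z)=-\int_{-\infty}^0V(y)e^{-zy}dy,
\]
\[
E_V(z)=\sum_kc_ke^{\lambda_kz}\int_0^{\lambda_k}V(y)e^{-zy}dy .
\]
The function $E_V$ is entire and bounded on every vertical strip. Integrating \eqref{diffeq} against $e^{-zy}$ over each half-line gives $PV_\pm=E_V$ wherever $V_\pm$ converges absolutely.

By Landau's theorem \citep[Chapter~II, Theorem~5b]{W41}, a finite abscissa of convergence of the Laplace transform of a nonnegative function is a singular point of that transform. Since $E_H/P$ is holomorphic near each point of $(2,\infty)$, the integral $H_+$ converges absolutely for $\operatorname{Re}z>2$.

Now take $V(y)=H(y)-\mu e^{2y}$, which solves \eqref{diffeq} because $P(2)=0$. The meromorphic function $\Theta=E_V/P$ equals $V_+$ on $\operatorname{Re}z>2$ and $V_-$ on $\operatorname{Re}z<2$. As $V(y)=o(e^{2y})$ at $-\infty$, we have $\Theta(2-\epsilon+i\xi)=o(1/\epsilon)$ when $\epsilon\downarrow0$, for each real $\xi$. So $\Theta$ has no pole on $\operatorname{Re}z=2$, and is entire. It is bounded outside the strip $1<\operatorname{Re}z<3$.

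Choose $\xi_0$ such that $P$ has no zero on $[1,3]+i\xi_0$. Dirichlet's approximation theorem gives $\xi_l\to\infty$ with $e^{i\xi_l\lambda_k}\to1$ for all $k$. Hence $|P|\ge c$ on the segments $[1,3]+i(\xi_0\pm\xi_l)$ for large $l$. By the maximum principle, $\Theta$ is bounded in the strip as well. It is therefore constant, and the constant is $\lim_{x\to\infty}V_+(x)=0$. Uniqueness of Laplace transforms gives $V=0$, that is, $|\phi(v)|^2=e^{-2\mu v^2}$. The difference of two independent copies of $Z$ is thus normal, and so is $Z$ by Cram\'er's decomposition theorem.\hfill$\square$

\medskip
Substituting $\Phi_g(v)=\chi(v)\phi(\tau_gv)$ into \eqref{Psi} gives
\begin{equation}\label{factor}
\begin{aligned}
\Psi(s;v)&=\chi(v)\chi(s_2v)\chi(s_3v)\,\Delta(s;v),\\
\Delta(s;v)&=\phi(\tau_2s_3v)\phi(s_2v)\phi(\tau_3v)-\phi(\tau_3s_2v)\phi(s_3v)\phi(\tau_2v).
\end{aligned}
\end{equation}

\begin{lemma}\label{rigid}
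Assume \ref{A1}--\ref{A2}, that $Z$ is not normal, and that $1,\tau_2,\tau_3$ are distinct.
\begin{enumerate}
\item If $s\in(0,\infty)^2$ and $\Delta(s;\cdot)\equiv0$, then $s=\tau$ or $s=(1,1)$.
\item If $h=(h_2,h_3)\in\R^2$ and $h\cdot\nabla_s\Delta(\tau;\cdot)\equiv0$, then $h=0$.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Lemma~\ref{rigid}}
For the first part, let
\[
P(z)=(\tau_2s_3)^z+s_2^z+\tau_3^z-(\tau_3s_2)^z-s_3^z-\tau_2^z .
\]
If $P\not\equiv0$, cancel from $\Delta(s;\cdot)=0$ the factors whose dilations occur in both products, and take logarithms of moduli. This gives \eqref{funeq} with this $P$. By Lemma~\ref{linnik}, $P$ has two positive zeros $p<p'$. The same is trivially true if $P\equiv0$.

With $s_1=\tau_1=1$, $P(z)$ is the determinant with rows $(1,\tau_g^z,s_g^z)$, $g=1,2,3$. Its first two columns are linearly independent for $z>0$. Hence there are real numbers $A,B,A',B'$ with
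\[
s_g^p=A+B\tau_g^p,\qquad s_g^{p'}=A'+B'\tau_g^{p'},\qquad g=1,2,3 .
\]
Put $\nu=p'/p>1$. The function $y\mapsto(A+By^{1/\nu})^\nu$ agrees with $A'+B'y$ at the three points $\tau_g^{p'}$, and $A+By^{1/\nu}>0$ on the interval that they span. Its derivative $B(Ay^{-1/\nu}+B)^{\nu-1}$ is strictly monotone there unless $AB=0$. So $AB=0$ by Rolle's theorem. If $B=0$ then $s=(1,1)$, and if $A=0$ then $s=\tau$.

For the second part, suppose that $h\ne0$. Put $k_g=h_g/\tau_g$ and $D(v)=v\phi'(v)/\phi(v)$. Dividing the hypothesis by $\phi(\tau_2\tau_3v)\phi(\tau_2v)\phi(\tau_3v)$, we obtain on a dense set
\[
(k_3-k_2)D(\tau_2\tau_3v)+k_2D(\tau_2v)-k_3D(\tau_3v)=0 .
\]
The three dilations are distinct. Delete any term with coefficient zero. By continuity, the identity holds for all $v>0$ whose remaining dilates are smaller than $v_0$. Taking real parts, dividing by $v$ and integrating from $0$ gives \eqref{funeq} with
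\[
P(z)=(k_3-k_2)(\tau_2\tau_3)^z+k_2\tau_2^z-k_3\tau_3^z .
\]
A nontrivial combination of three real exponentials has at most two real zeros, and here $P(0)=0$. Lemma~\ref{linnik} then says that $Z$ is normal, a contradiction.\hfill$\square$

\subsection*{Proof of Theorem~\ref{ident} and Corollary~\ref{cor}}
Let $G\ge3$ and let $Z$ be nonnormal. Mark a competing model by tildes. After relabelling and rescaling, $\tau_1=\wt\tau_1=1<\tau_2$. Both models have the same $\Phi_g$, and hence the same $\Psi$. Formula \eqref{factor} for the competitor gives $\Psi(\wt\tau;\cdot)\equiv0$. By \eqref{factor} for the true model and Lemma~\ref{rigid}, $\wt\tau=\tau$ or $\wt\tau=(1,1)$. The latter would give $\Phi_1=\Phi_2$, so that $Z$ and $\tau_2Z$ would have the same law, contrary to \ref{A1}. Thus $\wt\tau=\tau$.

We are now in the case of a known ratio \citep[cf.][]{MSW10}. The set of $v$ such that $\Phi_1(v\tau_2^{-k})\ne0$ for all $k\ge1$ is dense, since on a bounded interval only finitely many of these conditions can fail. For such $v$, telescoping in each model gives
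\[
\phi(v)=\prod_{k\ge1}\frac{\Phi_2(v\tau_2^{-k})}{\Phi_1(v\tau_2^{-k})}=\wt\phi(v).
\]
So $\wt\phi=\phi$. Cancelling in the $\Phi_g$ then shows that $\chi$ and the law of each $\tau_gZ$ are the same in both models. In group $1$,
\[
\Eb\big(Y^le^{iwX+ivW}\big)=\phi(v)\,\Eb\big(r(X,T)^le^{iwX+ivT}\big),\qquad l=0,1 .
\]
Cancelling $\phi$ determines the measures $\Pb_{(X,T)}$ and $r\,d\Pb_{(X,T)}$, and hence $r$.

Let $Z'$ be an independent copy of $Z$. If $Z$ is normal and $0<c<\min_g\tau_g$, replace $T$ by $\wt T=T+cZ'$, $r$ by the regression of $Y$ on $(X,\wt T)$, and $\tau_g$ by $(\tau_g^2-c^2)^{1/2}$. The observed laws are unchanged, but the error laws are different. This completes the first part.

For the second part, let the scales be $1$ and $\vartheta^2$. Let $X,T_0$ be independent standard normal variables, independent of $Z,Z'$, and put $Y=T_0$ and $T=T_0+\vartheta Z'$. This model satisfies \ref{A2}. The competitor has $\wt T=T_0$, $\wt Z=Z+\vartheta Z'$ and scales $1,\vartheta$. In both models $W-T_0$ is independent of $(X,T_0)$, and has the law of $Z+\vartheta Z'$ in the first group and of $\vartheta Z+\vartheta^2Z'$ in the second. However, $\wt r(x,t)=t$, while $r(X,T)=\Eb(T_0\mid T)$ has smaller variance than $T$. So $r\ne\wt r$.

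In Corollary~\ref{cor}, the characteristic function of $W$ given $X=x$ is $\chi(v)\phi(\sigma(x)v)$. For two models with the same observed law, these functions agree for all $x$ in a set of probability one. That set contains three points with distinct values of $\sigma$. The argument above determines $\chi$, and then $\phi(\sigma(x)\,\cdot)$ for almost all $x$. Finally, $r$ is determined by
\[
\Eb(Ye^{ivW}\mid X=x)=\phi(\sigma(x)v)\int r(x,t)e^{ivt}d\Pb_T(t).\tag*{$\square$}
\]

\subsection*{Proof of Theorem~\ref{scales}}
In this proof $\|g\|^2=\int|g(v)|^2e^{-|v|}dv$. We first show that, uniformly over $\mathcal K$,
\begin{equation}\label{coercive}
\|\Psi(s;\cdot)\|\ge c|s-\tau|\qquad\text{for }s,\tau\in\mathcal S .
\end{equation}
Otherwise there are pairs of laws in $\mathcal K$ and points $s^{(l)}\ne\tau^{(l)}$ in $\mathcal S$ such that the corresponding functions $g_l=\Psi_l(s^{(l)};\cdot)/|s^{(l)}-\tau^{(l)}|$ satisfy $\|g_l\|\to0$. Along a subsequence the laws converge in $\mathcal K$, $s^{(l)}\to s$, $\tau^{(l)}\to\tau$, and the direction of $s^{(l)}-\tau^{(l)}$ converges to a unit vector $h$. Then $\chi_l\to\chi$ and $\phi_l\to\phi$ locally uniformly. The $\phi_l''$ are uniformly bounded, so $\phi_l'\to\phi'$ locally uniformly too. By \eqref{factor} and $\Delta_l(\tau^{(l)};\cdot)=0$, the value $g_l(v)$ converges to $\chi(v)\chi(s_2v)\chi(s_3v)$ times
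\[
\Delta(s;v)/|s-\tau|\quad\text{if }s\ne\tau,\qquad\qquad h\cdot\nabla_s\Delta(\tau;v)\quad\text{if }s=\tau .
\]
The limit is continuous, and it vanishes by Fatou's lemma. Since $(1,1)\notin\mathcal S$, this contradicts Lemma~\ref{rigid}.

All factors in $\Psi$ and $\wh\Psi$ have modulus at most one. So $|\wh\Psi-\Psi|(s;v)$ is bounded by a sum of six terms $|\wh\Phi_g-\Phi_g|(tv)$ with $t\in[\Lambda^{-1},\Lambda]$. A change of variable gives
\[
\Eb\sup_{s\in\mathcal S}\|(\wh\Psi-\Psi)(s;\cdot)\|^2\le C\sum_{g=1}^3\int\Eb|\wh\Phi_g(u)-\Phi_g(u)|^2e^{-|u|/\Lambda}du\le\frac C{\min_gn_g}.
\]
By \eqref{tauhat} and $\Psi(\tau;\cdot)=0$, we have $\|\Psi(\wh\tau;\cdot)\|\le2\sup_s\|(\wh\Psi-\Psi)(s;\cdot)\|$. The theorem now follows from \eqref{coercive}.\hfill$\square$

\medskip
In the next lemma we condition on the observations used for the scales, so that the $\wh\sigma_j$ and the batches are deterministic. We write $\|\xi\|_{(p)}=(\Eb|\xi|^p)^{1/p}$ and
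\[
R(u)=|\wh\phi(u)/\phi(u)-1| .
\]

\begin{lemma}\label{relative}
Under the assumptions of Theorem~\ref{upper} there is $\kappa_0>0$ with the following property. If $\kappa\le\kappa_0$, $\lambda\ge1$ and $\max_j|\wh\sigma_j-\sigma_j|\le\lambda n^{-1/2}$, then for $n\ge n_0(\kappa,\lambda)$, uniformly over the class,
\[
\|R(u)\|_{(2)}\le C\lambda\,n^{-1/2}K^{a+\gamma-\alpha}\jb u^\alpha,\qquad|u|\le\Lambda K .
\]
\end{lemma}

\subsection*{Proof of Lemma~\ref{relative}}
Constants in this proof do not depend on $\kappa$ or $\lambda$. Since $q\ge a+\gamma$ and $q>1+\gamma$,
\begin{equation}\label{small}
K^{a+\gamma}\le\kappa^{a+\gamma}\sqrt n,\qquad K^{1+\gamma}=o(\sqrt n).
\end{equation}
Put
\[
\delta_k=\ell_kn^{-1/2}\jb{u_k}^{a+\gamma},\qquad d_k=\lambda n^{-1/2}\jb{u_k}^{1+\gamma}.
\]
Fix $u$ with $u_{k-1}<|u|\le u_k$, and let $x_j=\chi(v_j)$. For vectors indexed by $J_k^+$, write $|x|_*^2=|J_k^+|^{-1}\sum_j|x_j|^2$.

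\medskip\noindent\emph{Step 1: a lower bound on $|x|_*$.} We claim that
\begin{equation}\label{xlow}
|x|_*\ge c\jb u^{-a}.
\end{equation}
This is immediate under \ref{B2}. Suppose instead that \ref{D2} and \eqref{averaged} hold. Because the piles were dealt cyclically, the empirical distribution functions of the scales in $J_k^+$ and in $J^+$ differ by at most $CM/n$. By \ref{B4}, the function $\sigma\mapsto|\chi(u/\sigma)|$ has variation at most $C|u|$ on $[\Lambda^{-1},\Lambda]$. Its averages over the two sets therefore differ by at most $C|u|M/n$. This is $o(\jb u^{-a})$ uniformly in $|u|\le\Lambda K$, since $K^{a+1}\le K^{2a}\le nK^{-2\gamma}$. Now \eqref{averaged} and the Cauchy--Schwarz inequality give \eqref{xlow}.

\medskip\noindent\emph{Step 2: one round of \eqref{ladder}.} The truncation and \ref{B1} give $C_1^{-1}\le|\wh\phi/\phi|\le C_1$ with $C_1=2C_0^2$. For $y\ge0$ let
\[
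F(y)=y+C_2\min(y^2,1),\qquad C_2=16C_1(C_1+1)^2 .
\]
This function is increasing and Lipschitz, with constant $C_3=1+2C_2$. The identity $z^{-1}-1=(1-z)+(1-z)^2/z$ gives $|\phi/\wh\phi-1|\le F(R)$. Also, since $\phi'$ is bounded,
\begin{equation}\label{scaleerr}
|\phi(\sigma_jv)-\phi(\wh\sigma_jv)|\le C\lambda n^{-1/2}|v| .
\end{equation}
Write
\[
\wh x_j=\frac{x_j}{|J_k^-|}\sum_{l\in J_k^-}\frac{\phi(\sigma_lv_j)}{\wh\phi(\wh\sigma_lv_j)}+\xi_j,\qquad
\xi_j=\frac1{|J_k^-|}\sum_{l\in J_k^-}\frac{e^{iv_jW_l}-\Eb e^{iv_jW_l}}{\wh\phi(\wh\sigma_lv_j)} .
\]
For a function $g\ge0$ on $[-u_{k-1},u_{k-1}]$, define
\[
\mathcal M[g]=\bigg(\sum_{j\in J_k^+}\sum_{l\in J_k^-}\frac{|x_j|^2}{|J_k^+|\,|J_k^-|\,|x|_*^2}\;g(\wh\sigma_lv_j)^2\bigg)^{1/2}.
\]
This is an $L_2$ norm with respect to a deterministic probability measure. Jensen's inequality and \eqref{scaleerr} give
\begin{equation}\label{Dbound}
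D:=\frac{|\wh x-x|_*}{|x|_*}\le\mathcal M[F(R)]+Cd_k+\frac{|\xi|_*}{|x|_*}.
\end{equation}
Next, let
\[
\zeta=\frac1{|J_k^+|\,|\wh x|_*}\sum_{j\in J_k^+}\overline{\wh x_j}\big(e^{iv_jW_j}-\Eb e^{iv_jW_j}\big),
\]
with $\zeta=0$ if $\wh x=0$. We have $\Eb e^{iv_jW_j}=x_j\phi(\sigma_jv_j)$, and $|\phi(\sigma_jv_j)/\phi(u)-1|\le Cd_k$ by \eqref{scaleerr}. If $D\le\frac12$, then $|\wh x|_*\ge(1-D)|x|_*$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{starbound}
\Big|\frac{\phi^*(u)}{\phi(u)}-1\Big|\le\frac D{1-D}+Cd_k+\frac{2|\zeta|}{|\phi(u)|\,|x|_*}.
\end{equation}
Let $C_4$ be the sum of the constants in \eqref{Dbound} and \eqref{starbound}, and put
\[
N=\frac{|\xi|_*}{|x|_*}+\frac{2|\zeta|}{|\phi(u)|\,|x|_*},\qquad S=\mathcal M[F(R)]+C_4d_k+N .
\]
If $S\le\frac14$, the right side of \eqref{starbound} is at most $S+2S^2<\frac12$, so no truncation occurs and $R(u)\le S+2S^2$. If $S>\frac14$, then $R(u)\le C_1+1\le F(S)$. In both cases
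\begin{equation}\label{recursion}
R(u)\le F\big(\mathcal M[F(R)]+C_4d_k+N\big).
\end{equation}

Given the earlier batches, $\xi_j$ is an average of independent centred variables bounded by $C\jb{u_k}^\gamma$. Given also the batch $J_k^-$, $\zeta$ is a linear combination of independent centred variables bounded by $2$, and the squared moduli of its coefficients sum to at most $1/|J_k^+|$. The inequalities of Hoeffding and Minkowski, together with \eqref{sizes} and \eqref{xlow}, yield $\|N\|_{(p)}\le C\sqrt p\,\delta_k$ for all $p\ge2$. So $N/\delta_k$ has a sub-Gaussian tail, and
\begin{equation}\label{tail}
\|(N-\ell_k\delta_k)_+\|_{(2)}\le C\delta_ke^{-c\ell_k^2}.
\end{equation}

\noindent\emph{Step 3: accumulation of the errors.} We bound $R$ by a deterministic part and a random excess. On $[-u_0,u_0]$ we have $|\phi-1|\le C_0u_0^2/2$, so $R\le\eta_0:=C_0n^{-1/2}$ there. Define
\[
t_k=C_4d_k+\ell_k\delta_k,\qquad\eta_k=F\big(F(\eta_{k-1})+t_k\big),\qquad z_k=\sup_{|u|\le u_k}\|(R(u)-\eta_k)_+\|_{(2)} .
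\]
Then $\eta_k$ increases with $k$, and $z_0=0$. For $u_{k-1}<|u|\le u_k$, inequality \eqref{recursion} and the Lipschitz property of $F$ give
\[
(R(u)-\eta_k)_+\le C_3^2\,\mathcal M[(R-\eta_{k-1})_+]+C_3(N-\ell_k\delta_k)_+ .
\]
Hence $z_k\le C_3^2z_{k-1}+C\delta_ke^{-c\ell_k^2}$ by \eqref{tail}. Since $k-h\le\ell_h$,
\begin{equation}\label{zk}
z_k\le C\sum_{h=1}^kC_3^{2\ell_h}e^{-c\ell_h^2}\delta_h\le C\sum_{h=1}^k\delta_h .
\end{equation}

Let $\Gamma_k=\eta_0+t_1+\dots+t_k$. From $u_h=\Lambda K\rho^{1-\ell_h}$ we get $\sum_h\ell_h^3\jb{u_h}^p\le C(K^p+\log^4n)$ for $p=a+\gamma$ and for $p=1+\gamma$. So by \eqref{small},
\begin{equation}\label{sumG}
\sum_{k=1}^{k_*}\Gamma_k=k_*\eta_0+\sum_{h=1}^{k_*}\ell_ht_h\le C\kappa^{a+\gamma}+o(1).
\end{equation}
The definition of $F$ gives $\eta_k\le\eta_{k-1}+t_k+C_5(\eta_{k-1}+t_k)^2$ for a constant $C_5$. If $\eta_h\le2\Gamma_h$ for all $h<k$, it follows that
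\[
\eta_k\le\Gamma_k+4C_5\sum_{h=1}^k\Gamma_h^2\le\Gamma_k\Big(1+4C_5\sum_{h=1}^{k_*}\Gamma_h\Big).
\]
Choose $\kappa_0$, and then $n_0$, so that \eqref{sumG} is at most $1/(4C_5)$. By induction $\eta_k\le2\Gamma_k$ for all $k$. Combining this with \eqref{zk} and $d_h\le\lambda\delta_h$, we obtain for $u_{k-1}<|u|\le u_k$
\[
\|R(u)\|_{(2)}\le C\Gamma_k\le C\lambda n^{-1/2}\big(\log^3n+\ell_k^2u_k^{a+\gamma}\big).
\]
As $a+\gamma>\alpha$, both $\log^3n$ and $\ell_k^2u_k^{a+\gamma-\alpha}$ are at most $CK^{a+\gamma-\alpha}$ for large $n$. Since $u_k\le\rho|u|$, the lemma follows.\hfill$\square$

\subsection*{Proof of Theorem~\ref{upper}}
Fix $\kappa\le\kappa_0$; constants may now depend on $\kappa$. Consider the pairs of laws of $T$ and $Z$ that satisfy \ref{B1}, \ref{B2} and the moment bounds in \ref{B4}. They form a weakly compact set, and each has a nondegenerate, nonnormal $Z$. By Theorem~\ref{scales}, under \ref{D1} the event $\max_j|\wh\sigma_j-\sigma_j|\le\lambda n^{-1/2}$ has probability at least $1-C\lambda^{-2}$. Under \ref{D2} it is certain. We condition on the observations used for the scales and work on this event.

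The Fourier transform of $\wh m_n$ is
\[
L\ft(bw)L\ft(bv)\sum_{j\in I}Y_je^{iwX_j+ivW_j}\wh\psi_j(v).
\]
It vanishes outside $[-K,K]^2$, and the truncation of $\wh\phi$ gives $|\wh\psi_j(v)|\le C\jb v^\gamma/n$. Given $\wh\phi$, the sum has variance at most $C\jb v^{2\gamma}/n$ and mean $m\ft(w,v)\theta(v)$, where $\theta(v)=\sum_{j\in I}\wh\psi_j(v)\phi(\sigma_jv)$. Since $\sum_{j\in I}\wh\psi_j(v)\wh\phi(\wh\sigma_jv)=1$, inequality \eqref{scaleerr} gives
\[
|\theta(v)-1|\le\frac Cn\sum_{j\in I}R(\wh\sigma_jv)+C\lambda n^{-1/2}\jb v^{1+\gamma}.
\]
By Lemma~\ref{relative} and $a\ge1$, we get $\|\theta(v)-1\|_{(2)}\le C\lambda n^{-1/2}K^{a+\gamma-\alpha}\jb v^\alpha$ for $|v|\le K$. Put $\mathcal L_b(x,t)=b^{-2}L(x/b)L(t/b)$. Parseval's identity, the $H^\alpha$ bound on $m$ and \eqref{band} yield
\[
\Eb\|\wh m_n-\mathcal L_b*m\|_{L_2}^2\le\frac{CK^{2\gamma+2}}n+\frac{C\lambda^2K^{2(a+\gamma-\alpha)}}n\le C\lambda^2n^{-\beta/q}.
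\]

For the bias, let $m^\circ$ be the $H^\beta$ function that agrees with $m$ on $Q'$. As $L\ft=1$ near zero, $\|\mathcal L_b*m^\circ-m^\circ\|_{L_2}\le Cb^\beta$. On $Q$, the convolution $\mathcal L_b*(m-m^\circ)$ involves only the part of $\mathcal L_b$ outside a fixed ball. That part has $L_1$ norm $O(b^\beta)$, because $L$ is a Schwartz function. By Young's inequality, $\|\mathcal L_b*m-m\|_Q^2\le Cb^{2\beta}\le Cn^{-\beta/q}$.

The same bounds hold for $\wh f_n$ and $f$. By \ref{B4}, on $Q$,
\[
|\wh r_n-r|\le C_0|\wh m_n-m|+C_0^2|\wh f_n-f| .
\]
By Markov's inequality, the probability in the theorem is at most $C\lambda^{-2}+C\lambda^2/d$ for large $n$. Take $\lambda=d^{1/4}$.\hfill$\square$

\subsection*{Proof of Theorem~\ref{lower}}
Let $p(t)=2\pi^{-1}(1+t^2)^{-2}$, so that $p\ft(v)=(1+|v|)e^{-|v|}$. Let $g_\nu$ be the symmetrized gamma density with $g_\nu\ft(v)=(1+v^2)^{-\nu/2}$; it is smooth away from $0$. Choose $t_0$ outside the closure of the projection of $Q'$ on the $t$-axis. Let $X$ be standard normal and independent of $T$, and take
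\[
f_Z=\tfrac12(p+g_\gamma),\qquad f_T=\tfrac12(p+g_a)(\cdot-t_0).
\]
Since $a>\alpha+\frac12$, the conditions on $Z$, $T$ and $f$ in \ref{B1}--\ref{B4} hold for large $C_0$. Let $Y\in\{-1,1\}$ have conditional mean $r=m/f$, where $|r|\le\frac12$. If $f_{\sigma Z}$ denotes the density of $\sigma Z$, an observation with scale $\sigma$ has density
\begin{equation}\label{dens}
\tfrac12\big[(f+ym)(x,\cdot)*f_{\sigma Z}\big](w)\ \ge\ cf_X(x)\jb w^{-4}.
\end{equation}
In both parts, $K$ now denotes $n^{1/(2q')}$, and $\epsilon>0$ is a small constant.

\medskip\noindent\emph{Part 1.} Fix an integer $N\ge\max(\beta,\gamma)$, and let $\eta$ be the $N$th derivative of a nonzero function in $C_c^\infty(0,1)$. Put
\[
m_\theta(x,t)=\epsilon K^{-\beta}\sum_{k,l}\theta_{kl}\,\eta(Kx-k)\eta(Kt-l),\qquad\theta_{kl}\in\{0,1\}.
\]
The sum runs over the grid cells contained in $Q$, whose number is of order $K^2$. The $L_2$ and $H^N$ norms of $m_\theta$ are at most $C\epsilon K^{-\beta}$ and $C\epsilon K^{N-\beta}$. By interpolation its $H^\beta$ norm is at most $C\epsilon$, so these models belong to $\mathcal F$.

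For $h=0,1,2$, Leibniz' rule writes $t^hm_\theta$ as a sum of boundedly many $t$-derivatives, of order at most $N$, of functions with $L_2$ norm at most $C\epsilon K^{-\beta-N}$. Also $\|t^hm_\theta\|_{L_2}\le C\epsilon K^{-\beta}$. H\"older's inequality therefore gives
\[
\iint\jb v^{-2\gamma}|\partial_v^hm_\theta\ft(w,v)|^2\,dw\,dv\le C\epsilon^2K^{-2\beta-2\gamma}.
\]
Moreover, $|\phi^{(h)}(v)|\le C\jb v^{-\gamma}$ for $h\le2$. By \eqref{dens} and Parseval's identity, the chi-square divergence between the laws of one observation under $m_\theta$ and under $m=0$ is at most
\[
C\iint(1+w^4)\big|[m_\theta(x,\cdot)*f_{\sigma Z}](w)\big|^2dx\,dw\le C\epsilon^2K^{-2\beta-2\gamma}.
\]
The Kullback--Leibler divergence for the whole sample is thus at most $C\epsilon^2K^2$.

The Varshamov--Gilbert bound provides at least $e^{cK^2}$ vectors $\theta$, including $0$, at mutual Hamming distance at least $cK^2$. As $f$ is bounded on $Q$, the corresponding regression functions are at squared $L_2(Q)$ distance at least $c\epsilon^2K^{-2\beta}$ from each other. For small $\epsilon$, Fano's inequality \citep[Theorem~2.5]{Ts09} proves the claim.

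\medskip\noindent\emph{Part 2.} Four integrations by parts give the following fact.
\begin{itemize}
\item[$(*)$] If $g\ft\in C_c^4(\R)$ has support of measure $O(1)$ and its derivatives of orders $0,\dots,4$ are $O(\delta)$, then $|g(t)|\le C\delta\jb t^{-4}$.
\end{itemize}
Let $\tau_1,\dots,\tau_G$ be the values of the scales. Take a smooth even function $\omega_0$ supported on $[-1,1]$, with $0\le\omega_0\le1=\omega_0(0)$, and put
\[
\omega(v)=K^{\alpha-\beta}\{\omega_0(v-K)+\omega_0(v+K)\},\qquad\wt\phi(u)=\phi(u)\Big\{1+\sum_{g=1}^G\omega(u/\tau_g)\Big\}.
\]
For large $n$ the terms of the sum have disjoint supports, so $\phi\le\wt\phi\le2\phi$. By $(*)$, $\wt\phi-\phi$ is the Fourier transform of a real even function with integral zero, bounded by $CK^{-\gamma}\jb t^{-4}$. Since $f_Z\ge p/2$, for large $n$ the function $\wt\phi$ is the characteristic function of a law satisfying \ref{B1} and \ref{B4}.

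Let $\psi\in C_c^\infty(\R)$ be nonnegative, nonzero and supported outside the projection of $Q'$ on the $t$-axis. Define $\wt\mu$ and $\mu$ by
\[
\wt\mu(t)=\epsilon K^{-\alpha}\psi(t)\cos(Kt),\qquad\mu\ft=(1+\omega)\wt\mu\ft .
\]
We compare the model with $m(x,t)=f_X(x)\mu(t)$ and error law $\phi$ to the model with $\wt m(x,t)=f_X(x)\wt\mu(t)$ and error law $\wt\phi$. The function $\wt m$ vanishes on $Q'$ and has $H^\alpha$ norm $O(\epsilon)$. The difference $m-\wt m$ has $H^\beta$ norm $O(\epsilon)$, and $|\mu-\wt\mu|(t)\le C\epsilon K^{-\beta}\jb t^{-4}$ by $(*)$. For small $\epsilon$, both models therefore belong to $\mathcal F$ and have regression functions bounded by $\frac12$.

Define $\psi_1$ by $\psi_1\ft=\omega_0\psi\ft$. It is real analytic and not identically zero. The rapid decay of $\psi\ft$ gives
\[
\mu(t)-\wt\mu(t)=\epsilon K^{-\beta}\{\psi_1(t)\cos(Kt)+o(1)\}
\]
uniformly in $t$. By the Riemann--Lebesgue lemma, the two regression functions satisfy $\|r-\wt r\|_Q^2\ge cK^{-2\beta}$.

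For an observation with scale $\tau_g$, the two densities differ by $\frac12f_X(x)\{D_0(w)+yD_1(w)\}$, where
\[
D_0\ft(v)=\chi(v)\phi(\tau_gv)\sum_{h=1}^G\omega(\tau_gv/\tau_h),\qquad
D_1\ft(v)=\wt\mu\ft(v)\phi(\tau_gv)\sum_{h\ne g}\omega(\tau_gv/\tau_h).
\]
Both transforms have supports of bounded measure, on which $|v|$ is of order $K$. The function $D_0\ft$ and its first four derivatives are $O(K^{-a-\gamma+\alpha-\beta})=O(K^{-q'})$. Because the scales are separated, $\big||v|-K\big|\ge cK$ on the support of $D_1\ft$. There $\wt\mu\ft$ and its derivatives decay faster than any power of $K$. By $(*)$,
\[
|D_0(w)|+|D_1(w)|\le CK^{-q'}\jb w^{-4}.
\]
By \eqref{dens}, the chi-square divergence for one observation is at most $CK^{-2q'}=C/n$. The divergence for the whole sample is then at most $e^C-1$, and Le Cam's two-point bound \citep[Theorem~2.2]{Ts09} completes the proof.\hfill$\square$

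\end{document}
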